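\documentclass[12pt]{article}
\usepackage{mathrsfs}
\usepackage{amsmath}
\usepackage{amssymb}

\def\ep{\varepsilon}
\def\a{\alpha}
\def\s{\sigma}
\def\g{\gamma}
\def\p{\varphi}
\def\A{\mathscr{A}}
\def\I{\mathscr{I}}
\def\EE{\mathbb{E}}

\title{A short proof of the viability criterion for jump diffusions on closed submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short proof of X. Zhu's necessary and sufficient
condition for a jump diffusion with Lipschitz coefficients and finite
jump intensity to stay on a smooth closed submanifold of $R^{m}$
without boundary. Both directions come from Dynkin's formula, applied
to functions that vanish on the submanifold and to their squares. The
diffusion coefficient need not be differentiable.\\
\par\textit{Keywords: Viability property; Jump diffusion; Submanifold;
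Dynkin's formula.}
\end{abstract}

\section*{\large\bf 1. Introduction}

The viability problem asks when the solution of an equation stays in a
prescribed closed set. For SDEs, Aubin and Da Prato [2] approached it
through stochastic tangent cones. R. Buckdahn, S. Peng, M. Quincampoix
and C. Rainer [5] characterized viability by requiring the squared
distance to the set to be a viscosity supersolution of an H-J-B
equation, and S. Peng and X. Zhu [11] did the same for equations with
jumps.

For a closed submanifold $K\subset R^{m}$, E. P. Hsu [8] proved that a
Stratonovich equation with smooth tangent vector fields preserves $K$.
He estimated the derivatives of the squared distance along the fields
and applied Gronwall's inequality. X. Zhu [12, Theorem 2.2] combined
these estimates with the viscosity characterization of [11] and
obtained a necessary and sufficient condition for jump diffusions.
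Conditions of the same form were later proved in other ways.
D. Filipovi\'c, S. Tappe and J. Teichmann [6], for a $C^{1}$ diffusion
coefficient, separate the large jumps, transport the equation to a half
space by charts, and then pass from local to global invariance.
E. Abi Jaber [1], for a locally $C^{1,1}$ covariance matrix, uses
double stochastic integrals for necessity and an existence theorem for
martingale problems for sufficiency. These two papers also allow more
general sets and infinite jump intensity, which we do not consider.

In this paper we prove Zhu's theorem directly from It\^o's formula and
Gronwall's inequality. We keep the outline of Hsu's argument, but
replace the squared distance by a finite sum of squares of test
functions vanishing on $K$. The classical carr\'e du champ identity
(see [3]) then gives both the necessary conditions on the noise and the
estimate needed for sufficiency. As the test functions are smooth on
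all of $R^{m}$, there is no need for a tubular neighborhood, for
patching local solutions, or for a separate treatment of the jumps.
Testing the generator on functions that vanish on the set is a known
idea. For continuous diffusions it appears in Filipovi\'c and Larsson
[7, Section 2 and Theorem 5.1], Bhaskaran and Tappe [4, Section 7.2]
and Nguyen and Sommer [10, Proposition 1], and it is used in [1] to
obtain the condition on the jumps.

\vspace{5mm}

Fix a horizon $T>0$. On a stochastic basis satisfying the usual
conditions, let $W$ be a $d$-dimensional Brownian motion and $N$ an
independent Poisson random measure on $(0,T]\times E$, where
$E\subset R^{l}\setminus\{0\}$. The compensator of $N$ is $dt\,n(de)$
with $n(E)<\infty$, and $\tilde N$ is the compensated measure. The
equation under study is, for $s\in[t,T]$,
\[
X_{s}=x+\int_{t}^{s}b(r,X_{r})dr+\int_{t}^{s}\s(r,X_{r})dW_{r}
+\int_{t}^{s}\!\int_{E}\g(r,X_{r-},e)\tilde N(drde).\tag{1.1}
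\]
Here $b$, $\g$ and the columns $\s_{1},\dots,\s_{d}$ of $\s$ are
measurable with values in $R^{m}$.

\medskip
{\bf Definition 1.1.} SDE (1.1) has the stochastic viability property
(SVP) in a closed set $K$ if, for every $(t,x)\in[0,T]\times K$, there
is a stochastic basis carrying $W$ and $N$ on which, almost surely,
$X_{s}\in K$ for all $s\in[t,T]$.

\medskip
The assumptions are those of [12].

(A1) $b,\s,\g$ are continuous in $(t,x)$.

(A2) There are $\mu>0$ and a nonnegative $\rho\in L^{2}(n)$ such that,
for all $t,x,x',e$,
\[
\begin{array}{l}
|b(t,x)-b(t,x')|+|\s(t,x)-\s(t,x')|\leq\mu|x-x'|,\\
|b(t,x)|+|\s(t,x)|\leq\mu(1+|x|),\\
|\g(t,x,e)-\g(t,x',e)|\leq\rho(e)|x-x'|,\qquad
|\g(t,x,e)|\leq\rho(e)(1+|x|).
\end{array}
\]
They give (1.1) a unique c\`adl\`ag strong solution. Since $n$ is
finite, we also have $\rho\in L^{1}(n)$.

For $f\in C_{c}^{\infty}(R^{m})$ put
$Jf(t,x,e):=f(x+\g(t,x,e))-f(x)$. The generator and the carr\'e du
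champ of (1.1) are the following functions of $(t,x)$:
\begin{align*}
\A f&:=\Big\langle Df,\,b-\int_{E}\g\,n(de)\Big\rangle
+\frac12\sum_{\a=1}^{d}\langle D^{2}f\,\s_{\a},\s_{\a}\rangle
+\int_{E}Jf\,n(de),\\
\Gamma f&:=\sum_{\a=1}^{d}\langle Df,\s_{\a}\rangle^{2}
+\int_{E}(Jf)^{2}\,n(de).
\end{align*}
The product rule and $J(f^{2})=2fJf+(Jf)^{2}$ give
\[
\A(f^{2})=2f\A f+\Gamma f.\tag{1.2}
\]
We record two standard facts.

\medskip
{\bf Lemma 1.2.} Assume (A1) and (A2), and let
$f\in C_{c}^{\infty}(R^{m})$.\\
(i) $\A f$ is bounded and continuous on $[0,T]\times R^{m}$. Both
$\A f$ and $\sqrt{\Gamma f}$ are Lipschitz in $x$, uniformly in $t$.\\
(ii) (Dynkin's formula) For every stopping time $\theta$ with values in
$[t,T]$,
\[
\EE f(X_{\theta})=f(x)+\EE\int_{t}^{\theta}\A f(r,X_{r})dr.
\]

{\bf Proof:} (i) The terms containing $Df$ or $D^{2}f$ vanish for $x$
outside a fixed ball. By (A1) and (A2) they are therefore bounded,
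continuous and uniformly Lipschitz in $x$. The function $Jf$ is
bounded, continuous in $(t,x)$, and Lipschitz in $x$ with constant
$\|Df\|_{\infty}(2+\rho(e))$, which belongs to
$L^{2}(n)\subset L^{1}(n)$. Integrating in $e$ gives the claims for
$\A f$. The remaining claim follows because $\sqrt{\Gamma f}$ is the
norm of $((\langle Df,\s_{\a}\rangle)_{\a},Jf)$ in
$R^{d}\times L^{2}(n)$.

(ii) By It\^o's formula (see [9, Chapter II]),
$f(X_{s})-f(x)-\int_{t}^{s}\A f(r,X_{r})dr$ equals
\[
\sum_{\a=1}^{d}\int_{t}^{s}\langle Df,\s_{\a}\rangle(r,X_{r})dW^{\a}_{r}
+\int_{t}^{s}\!\int_{E}Jf(r,X_{r-},e)\tilde N(drde).
\]
This is a martingale, since the integrands are bounded and $n$ is
finite. \hfill$\Box$

\medskip
Section 2 proves the criterion. Section 3 specializes it to $S^{2}$ and
gives an example in which $\s$ is not differentiable.

\section*{\large\bf 2. The criterion for closed submanifolds of $R^{m}$}

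Let $K\neq\emptyset$ be a smooth embedded submanifold without boundary
which is a closed subset of $R^{m}$. It need not be compact. Write
$d_{K}$ for the distance to $K$, and set
\[
\I:=\{f\in C_{c}^{\infty}(R^{m}):\ f=0\mbox{ on }K\}.
\]

{\bf Lemma 2.1.} (i) The normal vectors of $K$ at $z\in K$ are exactly
the vectors $Df(z)$, $f\in\I$.\\
(ii) For each closed ball $B$ there are $f_{1},\dots,f_{k}\in\I$ with
$d_{K}^{2}\leq f_{1}^{2}+\dots+f_{k}^{2}$ on $B$.

\medskip
{\bf Proof:} Let $z\in K$. After a permutation of the coordinates, $z$
has an open neighborhood $U\times V$ in which $K$ is the graph $w=g(y)$
of a smooth map $g:U\to V$. Take $\chi\in C_{c}^{\infty}(U\times V)$
equal to $1$ near $z$. The functions
$f_{j}(y,w):=\chi(y,w)(w_{j}-g_{j}(y))$ belong to $\I$, and their
gradients at $z$ span the normal space. Since $Df(z)$ is normal for
every $f\in\I$, this proves (i).

Near $z$ we have
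$d_{K}^{2}(y,w)\leq|w-g(y)|^{2}=\sum_{j}f_{j}^{2}(y,w)$. If instead
$z\notin K$, take $f\in C_{c}^{\infty}(R^{m}\setminus K)$ with
$f(z)>d_{K}(z)$; then $d_{K}^{2}\leq f^{2}$ near $z$. Cover $B$ by
finitely many of these neighborhoods and collect their functions to get
(ii). \hfill$\Box$

\medskip
The criterion involves the normal component of
$\langle D\s_{\a},\s_{\a}\rangle$, the derivative of $\s_{\a}$ along
itself. Since (A2) makes $\s$ only Lipschitz, we read this component as
a directional derivative:
\[
\langle\langle D\s_{\a},\s_{\a}\rangle(t,x),\nu\rangle
:=\lim_{\ep\to0}\frac1\ep
\big\langle\s_{\a}(t,x+\ep\s_{\a}(t,x))-\s_{\a}(t,x),\,\nu\big\rangle.
\tag{2.1}
\]
This is the expression in [12] wherever $\s_{\a}(t,\cdot)$ is
differentiable. Existence of the limit is not an extra hypothesis: the
proof shows that it exists for all $x\in K$ and all normal $\nu$ as
soon as $\s_{\a}(t,\cdot)$ is tangent to $K$ along $K$.

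\medskip
{\bf Theorem 2.2} (Zhu [12]){\bf .} Assume (A1) and (A2). SDE (1.1) has
the SVP in $K$ if and only if, for all $t\in[0,T]$, $x\in K$ and all
normal vectors $\nu$ of $K$ at $x$,
\[
\left\{\begin{array}{l}
\displaystyle 2\langle b(t,x),\nu\rangle
-\sum_{\a=1}^{d}\langle\langle D\s_{\a},\s_{\a}\rangle(t,x),\nu\rangle
-2\int_{E}\langle\g(t,x,e),\nu\rangle n(de)=0,\\[4mm]
\langle\s_{\a}(t,x),\nu\rangle=0,\quad\a=1,\dots,d,\\[2mm]
x+\g(t,x,e)\in K\quad\mbox{for $n$-a.e. }e.
\end{array}\right.\tag{2.2}
\]

{\bf Proof:} We show that the SVP and (2.2) are each equivalent to
\[
\A f=0\ \mbox{ on }[0,T]\times K\quad\mbox{for every }f\in\I.\tag{2.3}
\]
Note that $f\in\I$ implies $f^{2}\in\I$. So, by (1.2), condition (2.3)
implies
\[
\Gamma f=0\ \mbox{ on }[0,T]\times K\quad\mbox{for every }f\in\I.
\tag{2.4}
\]

(a) {\it The SVP implies (2.3).} Let $f\in\I$, and let $X$ be a
$K$-valued solution starting from $(t,x)\in[0,T)\times K$. Then
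$f(X)\equiv0$, so Dynkin's formula gives
\[
\frac1\ep\,\EE\int_{t}^{t+\ep}\A f(r,X_{r})dr=0,\qquad 0<\ep\leq T-t.
\]
As $\ep\to0$ the left side tends to $\A f(t,x)$, because $\A f$ is
bounded and continuous and $X$ is right continuous. The case $t=T$
follows by continuity.

\medskip
(b) {\it (2.3) implies the SVP.} For $f\in\I$, the functions $f$,
$\A f$ and $\sqrt{\Gamma f}$ vanish on $K$ and are Lipschitz in $x$,
uniformly in $t$. Their absolute values are thus at most $c_{f}d_{K}$
for some constant $c_{f}$, and (1.2) gives
\[
\A(f^{2})\leq3c_{f}^{2}\,d_{K}^{2}.
\]
Let $X$ start from $(t,x)\in[0,T]\times K$, and let $B$ be a closed
ball centered at $x$. Put $\p:=f_{1}^{2}+\dots+f_{k}^{2}$, with the
$f_{j}$ of Lemma 2.1(ii). Then, for some constant $C\geq0$,
\[
\A\p\leq Cd_{K}^{2}\leq C\p\quad\mbox{on }[0,T]\times B.
\]
Let $\tau:=\inf\{s\in[t,T]:X_{s}\notin B\}$, with
$\inf\emptyset=\infty$. Since $\p(x)=0$ and $X_{r}\in B$ for $r<\tau$,
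Dynkin's formula gives
\[
\EE\p(X_{s\wedge\tau})=\EE\int_{t}^{s\wedge\tau}\A\p(r,X_{r})dr
\leq C\int_{t}^{s}\EE\p(X_{r\wedge\tau})dr,\qquad s\in[t,T].
\]
The function $\p$ is bounded and nonnegative. By Gronwall's inequality
and right continuity, almost surely $\p(X_{s\wedge\tau})=0$ for all
$s\in[t,T]$. As $d_{K}^{2}\leq\p$ on $B$, almost every path that stays
in $B$ stays in $K$. A c\`adl\`ag path on $[t,T]$ is bounded, so
letting the radius of $B$ run through the positive integers proves the
SVP.

\medskip
(c) {\it (2.3) is equivalent to (2.2).} Suppose (2.3) holds, and let
$(t,x)\in[0,T]\times K$. By (2.4), for every $f\in\I$,
\[
\langle\s_{\a}(t,x),Df(x)\rangle=0\ \mbox{ for all }\a,\qquad
f(x+\g(t,x,e))=0\ \mbox{ for $n$-a.e. }e.
\]
The first relation is the second line of (2.2), by Lemma 2.1(i). The
other gives the third line, because by Lemma 2.1(ii) $K$ is the common
zero set of countably many members of $\I$.

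We may therefore assume the last two lines of (2.2), and it remains to
show that (2.3) is then equivalent to the first line. Fix
$(t,x)\in[0,T]\times K$, $f\in\I$ and $\a$, and put $v:=\s_{\a}(t,x)$.
The function $h:=\langle\s_{\a}(t,\cdot),Df\rangle$ is Lipschitz and
vanishes on $K$. Since $v$ is tangent to $K$ at $x$, we have
$d_{K}(x+\ep v)=o(\ep)$. Hence
\begin{align*}
o(\ep)=h(x+\ep v)-h(x)
={}&\langle\s_{\a}(t,x+\ep v)-v,\,Df(x)\rangle\\
&+\langle\s_{\a}(t,x+\ep v),\,Df(x+\ep v)-Df(x)\rangle.
\end{align*}
Divide by $\ep$ and let $\ep\to0$. The last term tends to
$\langle v,D^{2}f(x)v\rangle$. So the limit (2.1) exists for
$\nu=Df(x)$, and we recover the familiar formula for the second
fundamental form,
\[
\langle\langle D\s_{\a},\s_{\a}\rangle(t,x),Df(x)\rangle
=-\langle D^{2}f(x)\s_{\a}(t,x),\s_{\a}(t,x)\rangle.\tag{2.5}
\]
Also $Jf(t,x,e)=0$ for $n$-a.e.\ $e$, by the third line of (2.2). Thus
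$2\A f(t,x)$ is exactly the left side of the first line of (2.2) with
$\nu=Df(x)$. By Lemma 2.1(i) these $\nu$ are all the normal vectors at
$x$, and the equivalence follows. \hfill$\Box$

\medskip
{\bf Remark 2.3.} Gronwall's inequality needs a bound of second order
in $d_{K}$. In [8] and [12] this bound rests on the smoothness of the
vector fields. In (b) it comes from (1.2), where each of the two terms
is a product of two Lipschitz functions vanishing on $K$. This is why
(A1) and (A2) suffice. Part (b) applies on any stochastic basis, so the
choice of basis in Definition 1.1 is immaterial.

\section*{\large\bf 3. A special case: the sphere $S^{2}$}

Let $K=S^{2}\subset R^{3}$, and choose $f\in\I$ equal to
$\frac12(|x|^{2}-1)$ near $S^{2}$. On $S^{2}$ we have $Df(x)=x$, and
$D^{2}f$ is the identity. The right side of (2.5) is then
$-|\s_{\a}(t,x)|^{2}$, and we obtain [12, Corollary 3.1].

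\medskip
{\bf Corollary 3.1.} Assume (A1) and (A2). SDE (1.1) has the SVP in
$S^{2}$ if and only if, for all $t\in[0,T]$ and $x\in S^{2}$,
\[
\left\{\begin{array}{l}
\displaystyle 2\langle b(t,x),x\rangle+\sum_{\a=1}^{d}|\s_{\a}(t,x)|^{2}
-2\int_{E}\langle\g(t,x,e),x\rangle n(de)=0,\\[4mm]
\langle\s_{\a}(t,x),x\rangle=0,\quad\a=1,\dots,d,\\[2mm]
|x+\g(t,x,e)|=1\quad\mbox{for $n$-a.e. }e.
\end{array}\right.\tag{3.1}
\]

{\bf Example 3.2.} Let $d=1$, let $Q$ be an orthogonal $3\times3$
matrix, and let $a:R^{3}\to R$ be Lipschitz with compact support. Set
\begin{gather*}
\s(x)=a(x)(0,-x_{3},x_{2})',\qquad\g(x,e)=Qx-x,\\
b(x)=-\tfrac12a(x)^{2}(0,x_{2},x_{3})'+n(E)(Qx-x).
\end{gather*}
These coefficients satisfy (A1), (A2) and (3.1), so the equation has
the SVP in $S^{2}$. Now choose $a$ with $a(x)=1+|x_{3}|$ on $S^{2}$.
Along the circle $(0,\cos u,\sin u)$ the third component of $\s$ is
$(1+|\sin u|)\cos u$. Hence neither $\s$ nor $\s\s'$ is differentiable
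at $(0,1,0)$, even along $S^{2}$. Theorem 2.2 covers this equation,
although the regularity assumptions of [1] and [6] fail for it.

\end{document}
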